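\documentclass{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.3in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\rmC}{\mathrm{C}}
\newcommand{\rmL}{\mathrm{L}}
\newcommand{\lip}{\mathrm{Lip}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\omegamax}{\omega_{\max}}
\newcommand{\Omegamax}{\Omega_{\max}}
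\newcommand{\pair}[2]{\langle\!\langle #1,#2\rangle\!\rangle}
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\title{The $\mathrm{L}^\infty$ Eigenvalue Problem in Divergence Form:\\ A Short Proof Using One Segment}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bungert and Korolev described the eigenfunctions of the quotient $\norm{\nabla u}_{\rmL^\infty}/\norm{u}_\infty$ on a bounded domain by the equation $\lambda\nu u=-\Div(\tau\nabla_\tau u)$ and four conditions on the measures $\nu$ and $\tau$.
We give a short proof in which both measures are written down.
McShane's extension formula shows that an eigenfunction has maximal slope along a segment joining a maximum point of $\abs{u}$ to the boundary or to an extremum of the opposite sign.
Up to a common factor, $\tau$ is length on this segment and $\nu$ counts its endpoints inside the domain.
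No representation of subgradients by vector fields is needed.
We obtain necessity of the conditions exactly as originally stated, and sufficiency for $\lambda=\norm{\nabla u}_{\rmL^\infty}/\norm{u}_\infty$, the only eigenvalue that $u$ can have.
The original statement leaves this normalization out, and an example shows that it cannot be dropped.
For any other $\lambda\neq0$ the conditions still make $u$ an eigenfunction, though not with eigenvalue $\lambda$.
\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Motivation and Main Contributions}

For $1<p<\infty$, the critical points of $\norm{\nabla u}_{\rmL^p}/\norm{u}_{\rmL^p}$ under zero boundary conditions are the solutions of
\begin{equation}\label{eq:p}
    \lambda\abs{u}^{p-2}u=-\Div(\abs{\nabla u}^{p-2}\nabla u).
\end{equation}
Letting $p\to\infty$ in this equation, as in \cite{JLM,CDJ}, produces special minimizers of the quotient with $p=\infty$.
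Bungert and Korolev \cite{BK} treated all of its stationary points by working at $p=\infty$ from the start.

Their setting is the following.
Given a bounded domain $\Omega\subset\R^n$, with no regularity assumed, let $\rmC_0(\Omega)$ be the space of continuous functions on $\overline\Omega$ with zero boundary values, and let $\lip_0(\Omega)$ consist of the Lipschitz functions among them.
Put $J(v)=\norm{\nabla v}_{\rmL^\infty}$ on $\lip_0(\Omega)$ and $J(v)=+\infty$ on the rest of $\rmC_0(\Omega)$, and let $\Phi$ be the subdifferential of $\norm{\cdot}_\infty$.
A function $u\in\rmC_0(\Omega)\setminus\{0\}$ is an \emph{eigenfunction with eigenvalue} $\lambda\in\R$ if
\begin{equation}\label{eq:eigen}
    \lambda\Phi(u)\cap\partial J(u)\neq\emptyset.
\end{equation}
The main theorem of \cite{BK} translates \eqref{eq:eigen} into an analogue of \eqref{eq:p}, with measures $\nu$ and $\tau$ in the place of $\abs{u}^{p-2}$ and $\abs{\nabla u}^{p-2}$.
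Its proof represents every element of $\partial J(u)$ by a divergence-measure field.
It then analyzes these fields twice, by an integration by parts formula for tangential gradients and by \v{S}ilhav\'y's theorems on pairing measures.

The theorem, however, asks for only one pair $(\nu,\tau)$.
Can such a pair be read off from $u$?
We show that it can.
The \textbf{main contributions} of this note are these:
\begin{itemize}
    \item Testing \eqref{eq:eigen} with a single function, we find a segment on which $u$ has maximal slope (Proposition~\ref{prop:segment}).
    \item We take $\tau$ on this segment and $\nu$ on its endpoints.
    The PDE becomes the fundamental theorem of calculus, and all assertions about the gradient follow from expanding one square (Lemma~\ref{lem:square}).
    \item We correct the ``if'' part of \cite[Thm.~2.1]{BK}, which fails if $\lambda$ is allowed to be an arbitrary real number (Example~\ref{ex:lambda}).
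    We prove it for $\lambda=\norm{\nabla u}_{\rmL^\infty}/\norm{u}_\infty$, an identity that every solution of \eqref{eq:eigen} satisfies.
\end{itemize}

Section~\ref{sec:defs} collects the definitions that occur in the theorem.
Section~\ref{sec:result} states it and discusses earlier work, and Section~\ref{sec:proof} contains the whole proof.
Two complements, which the proof does not use, follow in Section~\ref{sec:complements}.

\subsection{Functions, Measures, and Gradients}\label{sec:defs}

We extend functions in $\rmC_0(\Omega)$ by zero, so that $J(v)$ is the Lipschitz constant of $v$ on $\R^n$.
The finite signed Radon measures on $\Omega$ form the dual space $\calM(\Omega)$ of $\rmC_0(\Omega)$, and $\calM_+(\Omega)$ denotes the non-negative ones.
Divergences are distributional divergences in $\Omega$.
For the function $u\in\rmC_0(\Omega)\setminus\{0\}$ under consideration we write
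\[
    M:=\norm{u}_\infty>0,\qquad L:=J(u)>0,\qquad \omegamax(u):=\{x\in\Omega:\abs{u(x)}=M\}.
\]
Both $J$ and $\norm{\cdot}_\infty$ are one-homogeneous, so their subgradients at $u$ are their continuous linear minorants that are exact at $u$.
Written out, \eqref{eq:eigen} therefore says that $\lambda M=L$ and that some $\mu\in\calM(\Omega)$ satisfies
\begin{equation}\label{eq:mu}
    \abs{\mu}(\Omega)\leq1,\qquad \int u\dd\mu=M,\qquad \frac LM\int v\dd\mu\leq J(v)\quad\forall v\in\lip_0(\Omega).
\end{equation}
In particular, an eigenfunction is Lipschitz and its eigenvalue is $L/M$.

\begin{definition}[Approximating sequences]
An \emph{approximating sequence} for $v\in\lip_0(\Omega)$ is a sequence $v_k\in\rmC_c^\infty(\Omega)$ with $v_k\to v$ uniformly and $\abs{\nabla v_k}\leq J(v)$.
Given such a sequence $(u_k)$ for $u$, set
\[
    \Omegamax(u):=\Big\{x\in\Omega:\limsup_{k\to\infty}\abs{\nabla u_k(x)}=L\Big\}.
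\]
\end{definition}

To obtain an approximating sequence, mollify the functions $\sign(v)(\abs{v}-1/k)_+$, whose supports are compact in $\Omega$, at sufficiently small scales; compare \cite[Lem.~3.4]{CDJ}.
The set $\Omegamax(u)$ is that of \cite[Def.~2.11]{BK}, but it does depend on the sequence: for $u=1-\abs{x}$ on $(-1,1)$ one can arrange either $u_k'(1/2)=-1$ or $u_k'(1/2)=0$.
Our statements hold for every choice.

The next notion originates in \cite{BBS}.
Like \cite{BK}, we use the version of \cite{Jimenez}, which is recalled in \cite[Sec.~4]{CDJ}.

\begin{definition}[Tangential gradient]
For $\tau\in\calM_+(\Omega)$, let $\calN_\tau$ be the set of weak$^*$ limits in $\rmL^\infty_\tau$ of sequences $\nabla\varphi_k$, where $\varphi_k\in\rmC^1(\R^n)$ and $\varphi_k\to0$ uniformly.
A vector field $\eta\in\rmL^1_\tau$ is \emph{tangent to} $\tau$ if $\int\eta\cdot\xi\dd\tau=0$ for all $\xi\in\calN_\tau$.
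The tangent spaces $T_\tau(x)\subset\R^n$ are the measurable family of subspaces whose $\rmL^1_\tau$ sections are exactly these fields.
With $P_\tau$ the pointwise orthogonal projection onto $T_\tau$, the \emph{tangential gradient} $\nabla_\tau u$ of $u\in\lip_0(\Omega)$ is the weak$^*$ limit of $P_\tau\nabla u_k$ in $\rmL^\infty_\tau$, for any approximating sequence $(u_k)$.
\end{definition}

\begin{definition}[Pairing]
Let $u\in\lip_0(\Omega)$, and let $\sigma$ be a finite $\R^n$-valued measure on $\Omega$ with $\Div\sigma\in\calM(\Omega)$.
\v{S}ilhav\'y's pairing (\cite{Silhavy}, see also \cite[Eq.~(1.5)]{CDS}) is
\[
    \pair{\nabla u}{\sigma}:=\Div(u\sigma)-u\Div\sigma.
\]
\end{definition}

For a smooth function $u_k$ in place of $u$ the right-hand side equals $\nabla u_k\cdot\sigma$.
By uniform convergence, every approximating sequence thus satisfies
\begin{equation}\label{eq:pairing}
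    \nabla u_k\cdot\sigma\to\pair{\nabla u}{\sigma}\quad\text{as distributions in }\Omega.
\end{equation}

\section{Characterization of the Eigenfunctions}

\subsection{Main Result}\label{sec:result}

For $u\in\lip_0(\Omega)\setminus\{0\}$ and $\nu,\tau\in\calM_+(\Omega)$, the conditions in \cite[Thm.~2.1]{BK} are the equation
\begin{equation}\label{eq:pde}
    \lambda\nu u=-\Div\sigma,\qquad\text{where }\sigma:=\tau\nabla_\tau u,
\end{equation}
together with
\begin{enumerate}
    \item[(a)] $\nu(\Omega)=1/M$ and $\tau(\Omega)=1/L$;
    \item[(b)] $\nu(\Omega\setminus\omegamax(u))=0$;
    \item[(c)] $\tau(\Omega\setminus\Omegamax(u))=0$;
    \item[(d)] $\pair{\nabla u}{\sigma}=L\abs{\sigma}$.
\end{enumerate}

\begin{theorem}[Divergence form of the eigenvalue problem]\label{thm:main}
Let $u\in\rmC_0(\Omega)\setminus\{0\}$ and $\lambda\in\R$.
\begin{enumerate}
    \item[\textup{(i)}] If $u$ solves \eqref{eq:eigen}, then $u\in\lip_0(\Omega)$, $\lambda=L/M$, and there are $\nu,\tau\in\calM_+(\Omega)$ satisfying \eqref{eq:pde} and \textup{(a)--(d)}.
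    They can be chosen so that $\nu$ consists of at most two atoms, $\tau$ is a multiple of length on a segment, and $\abs{\nabla_\tau u}=L$ holds $\tau$-a.e.
    \item[\textup{(ii)}] If $u\in\lip_0(\Omega)$ and $\nu,\tau\in\calM_+(\Omega)$ satisfy \eqref{eq:pde}, \textup{(a)}, \textup{(b)} and \textup{(d)}, then $\lambda=\abs{\sigma}(\Omega)\,L/M$.
    If moreover $\lambda\neq0$, then $u$ is an eigenfunction with eigenvalue $L/M$.
\end{enumerate}
In particular, for $u\in\lip_0(\Omega)\setminus\{0\}$ and $\lambda=L/M$, problem \eqref{eq:eigen} is equivalent to the existence of $\nu,\tau\in\calM_+(\Omega)$ with \eqref{eq:pde} and \textup{(a)--(d)}.
\end{theorem}

Instead of fixing $\lambda$, one may understand ``$\tau$ lives where the gradient is maximal'' to include $\abs{\nabla_\tau u}=L$ $\tau$-a.e.
Then $\abs{\sigma}(\Omega)=1$ by (a), and the theorem gives the equivalence for every $\lambda\in\R$.
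With neither convention the equivalence is false, because part of $\tau$ may contribute nothing to $\sigma$.

\begin{example}[The conditions do not determine $\lambda$]\label{ex:lambda}
Take $\Omega=(-1,1)$ and $u=1-\abs{x}$, so that $L=M=1$.
Let $F\subset(0,1)$ be compact, nowhere dense and of measure $1/2$, and put
\[
    \nu=\delta_0,\qquad\tau=\big(\tfrac12\mathbf 1_{(-1,0)}+\mathbf 1_F\big)\dd x.
\]
Then (a) and (b) hold.
Any approximating sequence satisfies $\int_{-1}^1(1-\abs{u_k'})\dd x\leq2-2u_k(0)\to0$, so (c) holds by Fatou's lemma.

The field $\mathbf 1_{(-1,0)}$ is tangent to $\tau$, since $\int_{-1}^0\varphi_k'\dd x\to0$ whenever $\varphi_k\to0$ uniformly.
On the other hand, $F$ is covered by finitely many disjoint closed intervals in $(0,1)$ of length at most $1/k$, and there is $\varphi_k\in\rmC_c^1((0,1))$ with slope $1$ on each of them and $\abs{\varphi_k}\leq1/k$.
Hence $\mathbf 1_F\in\calN_\tau$, and $T_\tau=\{0\}$ a.e.\ on $F$.
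It follows that $\nabla_\tau u=\mathbf 1_{(-1,0)}$ and $\sigma=\frac12\mathbf 1_{(-1,0)}\dd x$.
Now \eqref{eq:pairing} gives (d), and $-\sigma'=\frac12\delta_0$ is \eqref{eq:pde} with $\lambda=1/2$.
But \eqref{eq:eigen} requires $\lambda=L/M=1$.
\end{example}

\begin{remark}[Relation to earlier work]
Apart from the form of the measures and the correction just discussed, Theorem~\ref{thm:main} is due to Bungert and Korolev.
Theirs is the only earlier proof that we know for general eigenfunctions.
For limits of $p$-Laplacian ground states, the equation had been derived by Champion, De Pascale and Jimenez \cite[Thm.~4.2]{CDJ}, whose statement does prescribe the length of the tangential gradient.
Katzourakis \cite{Katzourakis} obtained a vectorial version, also by sending $p\to\infty$.

The closest precedent for our approach is discrete.
Deidda, Burger, Putti and Tudisco \cite[Sec.~4]{DBPT} characterized the solutions of \eqref{eq:eigen} on a finite graph by a path of maximal slope from an extremum to the boundary or to an opposite extremum; see also \cite[Prop.~8.1]{DTZ}.
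Proposition~\ref{prop:segment} and Corollary~\ref{cor:metric} are the continuum counterpart of their result.
Their argument starts from the discrete divergence equation and finds the path, whereas we find the segment first and use it to solve the equation.
The extension formula that we use is McShane's \cite{McShane}.
Segments of maximal slope, and measures carried by them, are familiar in optimal transport as transport rays and transport densities \cite{EG,BB}.
Lemma~\ref{lem:square} is an instance of the usual Hilbert space argument that turns weak into strong convergence.
\end{remark}

\subsection{Construction of the Measures}\label{sec:proof}

The measure $\mu$ in \eqref{eq:mu} sees $u$ only on $\omegamax(u)$.
So the values of $u$ on this set and on the boundary must already account for the whole Lipschitz constant.

\begin{proposition}[A segment of maximal slope]\label{prop:segment}
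If $u$ is an eigenfunction, then $K:=\omegamax(u)\cup\partial\Omega$ contains points $a\neq b$ with
\begin{equation}\label{eq:ab}
    u(a)-u(b)=L\abs{a-b}.
\end{equation}
\end{proposition}

\begin{proof}
The set $K$ is the disjoint union of the compact sets $\{u=M\}$, $\{u=-M\}$ and $\partial\Omega$.
At least two of them are non-empty, and $u$ is constant on each.
Hence the Lipschitz constant $L'\leq L$ of $u|_K$ is attained: $u(a)-u(b)=L'\abs{a-b}$ for some $a\neq b$ in $K$.
The function
\[
    v(x):=\min_{y\in K}\big(u(y)+L'\abs{x-y}\big),\qquad x\in\overline\Omega,
\]
is $L'$-Lipschitz and equals $u$ on $K$, so it belongs to $\lip_0(\Omega)$.
Take $\mu$ as in \eqref{eq:mu}.
Since $\int(M-\abs{u})\dd\abs{\mu}\leq M-\int u\dd\mu=0$, this measure is concentrated on $\omegamax(u)$, where $v=u$.
Therefore
\[
    L=\frac LM\int u\dd\mu=\frac LM\int v\dd\mu\leq J(v)\leq L'.\qedhere
\]
\end{proof}

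Next we deal with the tangential gradient, the set $\Omegamax(u)$ and the pairing all at once.

\begin{lemma}[Strong convergence of gradients]\label{lem:square}
Let $u\in\lip_0(\Omega)\setminus\{0\}$, let $\tau\in\calM_+(\Omega)$ have mass $1/L$, and let $e$ be a unit vector field tangent to $\tau$ with $\Div(e\tau)\in\calM(\Omega)$.
Suppose that $\int e\cdot\nabla u_k\dd\tau\to1$ for every approximating sequence of $u$.
Then $\nabla_\tau u=Le$, and \textup{(c)} and \textup{(d)} hold.
\end{lemma}

\begin{proof}
As $\abs{\nabla u_k}\leq L$, we have
\[
    \int\abs{\nabla u_k-Le}^2\dd\tau\leq2L-2L\int e\cdot\nabla u_k\dd\tau\to0.
\]
Since $P_\tau e=e$, also $P_\tau\nabla u_k\to Le$ in $\rmL^2_\tau$, and being bounded this sequence converges weakly$^*$ in $\rmL^\infty_\tau$.
Thus $\nabla_\tau u=Le$ and $\sigma=Le\tau$.
A subsequence of $\nabla u_k$ tends to $Le$ at $\tau$-a.e.\ point, which gives (c).
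Finally, $\nabla u_k\cdot\sigma\to L^2\tau=L\abs{\sigma}$ in total variation, and (d) follows from \eqref{eq:pairing}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i) We saw in Section~\ref{sec:defs} that $u\in\lip_0(\Omega)$ and $\lambda=L/M$.
Take $a,b$ from Proposition~\ref{prop:segment}, and put $\ell=\abs{a-b}$ and $e=(a-b)/\ell$.
The function $u$ is $L$-Lipschitz on $\R^n$, so \eqref{eq:ab} forces it to be affine with slope $L$ on the segment $[b,a]$.
It vanishes there at most once, so at most one point of the segment lies outside $\Omega$.
For Borel sets $B\subset\Omega$ define
\begin{equation}\label{eq:measures}
    \tau(B):=\frac{\mathcal H^1(B\cap[b,a])}{L\ell},\qquad
    \nu(B):=\frac{\#(B\cap\{a,b\})}{L\ell},
\end{equation}
where $\mathcal H^1$ is length.
Then $\tau(\Omega)=1/L$, and (b) holds.
We have $u(a)\in\{M,0\}$ and $u(b)\in\{0,-M\}$, with the value $0$ occurring exactly at an endpoint on $\partial\Omega$.
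Hence $M\nu(\Omega)=(u(a)-u(b))/(L\ell)=1$, which completes (a), and
\[
    \lambda\nu u=\frac{\delta_a-\delta_b}{\ell}\quad\text{in }\Omega.
\]
By the fundamental theorem of calculus,
\begin{equation}\label{eq:ftc}
    \int Le\cdot\nabla\varphi\dd\tau=\frac{\varphi(a)-\varphi(b)}{\ell}\qquad\forall\varphi\in\rmC^1(\R^n).
\end{equation}
We use this identity three times.
With $\varphi\in\rmC_c^\infty(\Omega)$, it says that $-\Div(Le\tau)=\lambda\nu u$.
With $\varphi=\varphi_k\to0$ uniformly, it shows that $e$ is tangent to $\tau$.
With $\varphi=u_k$, it gives $\int e\cdot\nabla u_k\dd\tau\to1$ by \eqref{eq:ab}.
Lemma~\ref{lem:square} now yields (c), (d) and $\nabla_\tau u=Le$, and hence \eqref{eq:pde}.

(ii) By (a) and (b), the measure $\mu:=u\nu$ satisfies $\abs{\mu}(\Omega)=1$ and $\int u\dd\mu=M$.
Testing \eqref{eq:pde} with an approximating sequence of $v\in\lip_0(\Omega)$ gives
\begin{equation}\label{eq:test}
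    \lambda\int v\dd\mu=\lim_{k\to\infty}\int\nabla v_k\cdot\mathrm{d}\sigma\leq\abs{\sigma}(\Omega)\,J(v).
\end{equation}
Take $v=u$.
By \eqref{eq:pairing} and (d), $\int\psi\,\nabla u_k\cdot\mathrm{d}\sigma\to L\int\psi\dd\abs{\sigma}$ for all $\psi\in\rmC_c^\infty(\Omega)$.
This extends to $\psi=1$, because $\abs{\nabla u_k}\leq L$ and test functions are dense in $\rmL^1_{\abs{\sigma}}$.
Thus $\lambda M=L\abs{\sigma}(\Omega)$.
If $\lambda\neq0$, we may divide \eqref{eq:test} by $\abs{\sigma}(\Omega)>0$, and we obtain the last condition in \eqref{eq:mu}.
\end{proof}

\section{Relation to Distances and General Subgradients}\label{sec:complements}

The proof also gives a test for eigenfunctions that involves no measures.
Distances to the empty set are taken to be $+\infty$.

\begin{corollary}[Metric characterization]\label{cor:metric}
A function $u\in\lip_0(\Omega)\setminus\{0\}$ is an eigenfunction if and only if
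\[
    \frac ML=\min\Big\{\dist\big(\omegamax(u),\partial\Omega\big),\ \tfrac12\dist\big(\{u=M\},\{u=-M\}\big)\Big\}.
\]
\end{corollary}

\begin{proof}
The right-hand side is $M/L'$, where $L'$ is the Lipschitz constant of $u|_K$.
So the identity says that \eqref{eq:ab} holds for some $a\neq b$ in $K$, which is necessary by Proposition~\ref{prop:segment}.
Conversely, given such points, the measure $\mu=M(\delta_a-\delta_b)/(L\abs{a-b})$, restricted to $\Omega$, satisfies \eqref{eq:mu}.
\end{proof}

The argument in \cite{BK} gives more than the theorem there states, namely that any $\mu$ as in \eqref{eq:mu} can be used for $u\nu$.
This too follows from Lemma~\ref{lem:square}.

\begin{proposition}[Prescribed subgradients]
Let $u$ be an eigenfunction with eigenvalue $\lambda$, and let $\mu$ satisfy \eqref{eq:mu}.
Then there is an $\R^n$-valued measure $\sigma$ with $\abs{\sigma}(\Omega)\leq1$ and $-\Div\sigma=\lambda\mu$.
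For every such $\sigma$, the measures $\nu=\abs{\mu}/M$ and $\tau=\abs{\sigma}/L$ satisfy $\mu=u\nu$, $\sigma=\tau\nabla_\tau u$, \eqref{eq:pde} and \textup{(a)--(d)}.
\end{proposition}

\begin{proof}
Equality in $M=\int u\dd\mu\leq M\abs{\mu}(\Omega)\leq M$ gives $\nu(\Omega)=1/M$, (b) and $\mu=u\nu$.
By \eqref{eq:mu}, the functional $\nabla\varphi\mapsto\lambda\int\varphi\dd\mu$, defined for $\varphi\in\rmC_c^\infty(\Omega)$, has norm at most one on a subspace of $\rmC_0(\Omega,\R^n)$.
The Hahn--Banach and Riesz theorems provide $\sigma$.

Write any such $\sigma$ as $Le\tau$ with $\abs{e}=1$.
Then $\int e\cdot\nabla u_k\dd\tau=M^{-1}\int u_k\dd\mu\to1$.
These integrals are at most $L\tau(\Omega)\leq1$, so $\tau(\Omega)=1/L$.
If $\varphi_k\in\rmC^1(\R^n)$ tends to zero uniformly and $\psi\in\rmC_c^\infty(\Omega)$, then
\[
    \int\psi\,\nabla\varphi_k\cdot\mathrm{d}\sigma=\lambda\int\psi\varphi_k\dd\mu-\int\varphi_k\nabla\psi\cdot\mathrm{d}\sigma\to0.
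\]
Hence $e\cdot\xi=0$ $\tau$-a.e.\ for each $\xi\in\calN_\tau$.
So $e$ is tangent to $\tau$, and Lemma~\ref{lem:square} applies.
\end{proof}

\section{Summary and Outlook}

Every eigenfunction solves \eqref{eq:pde} with the explicit measures \eqref{eq:measures}, and for $\lambda=L/M$ the equation and conditions (a)--(d) characterize eigenfunctions.
One test function and the identity \eqref{eq:ftc} take the place of the descriptions of $\Phi(u)$ and $\partial J(u)$ in \cite[Props.~2.6, 2.7]{BK}.
Lemma~\ref{lem:square} and \eqref{eq:test} take the place of the tangential integration by parts, the two pointwise characterizations and the results quoted from \v{S}ilhav\'y \cite[Props.~2.10, 2.18--2.20]{BK}.
Tangential gradients and pairings enter only through their definitions.

The construction also shows that one segment is enough to satisfy the conditions.
Away from it they ask nothing of $u$ beyond $\abs{u}\leq M$ and $\abs{\nabla u}\leq L$.
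Singling out the limits of $p$-Laplacian eigenfunctions by an equation of this kind would therefore require further conditions.

\end{document}
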